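# The Price of Short Tasks in Lipschitz Lifelong Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

If all tasks lie within Lipschitz distance $\beta$ of a common task at the initial state, then one policy is $2\beta$-optimal in all of them. We ask how much of this guarantee an agent can collect when tasks end before they can be solved. With $S$ states, $A$ actions and one episode in each of $K$ tasks, we show that the best achievable loss is $\Theta\big((1+S/\log_A K)\,\beta\big)$ once $K$ exceeds a fixed polynomial. A loss of order $\beta$ thus requires exponentially many tasks. With polynomially many tasks and $A\ge S$, a factor of order $S$ is unavoidable. That factor persists until each task lasts about $1/\beta$ episodes, up to polynomial factors in the size of the problem, and then drops to a constant.

## 1 Introduction

In Lifelong Reinforcement Learning (RL), an agent meets tasks one after another and tries to reuse what it has learned. Lecarpentier et al. (2021) base this reuse on a local distance $\Delta$ between Markov Decision Processes (MDPs), which bounds the difference between their optimal Q-values. The distance weights each disagreement between two models by how often it can be reached and by the value behind it. Two tasks can therefore be close while differing completely in regions that are rare or worthless.

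Suppose that all tasks are within $\beta$ of an unknown task at the initial state. Solving any one of them yields a policy that is $O(\beta)$-optimal in all of them. If tasks are short, however, the agent holds only fragments of many MDPs, and the disagreements that $\Delta$ ignores may dominate its data. *How much of the Lipschitz guarantee can such an agent collect?*

We answer this question up to constant factors. We first show that $\Delta$ controls the overlap between the rewarded trajectories of two tasks (Section 3). We use this to build a learner that has loss $(2+6S/m)\beta+\epsilon$ after one episode in each of $A^{2m}\cdot\mathrm{poly}$ tasks, for any $m\le S$ (Section 4). We then prove that every learner using at most $A^m/4$ tasks can be made to lose $(S/(4m)-2)\beta$ (Section 5.1). Finally, we locate the task length at which this obstruction disappears (Section 5.2).

## 2 Background and Related Work

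Tasks share a set $\mathcal S$ of $S$ states, a set $\mathcal A$ of $A\ge2$ actions, an initial state $s_0$ and a discount factor $\gamma$. Let $H=1/(1-\gamma)$. A task $M=\langle R,T\rangle$ has transition probabilities $T^a_{ss'}$ and rewards in $[0,1]$ with means $R^a_s$. An episode starts at $s_0$ and lasts as long as the agent wishes. We write $\Pi$ for the set of stationary deterministic policies, and $V^\pi_M$, $V^*_M$ for the usual value functions.

Lecarpentier et al. (2021) define

$$D_{sa}(M\|\bar M)=|R^a_s-\bar R^a_s|+\gamma\sum_{s'}V^*_{\bar M}(s')\,|T^a_{ss'}-\bar T^a_{ss'}|,$$

and let $d_{sa}(M\|\bar M)$ be the solution of

$$d_{sa}=D_{sa}(M\|\bar M)+\gamma\sum_{s'}T^a_{ss'}\max_{a'}d_{s'a'}.\tag{1}$$

They prove that $\Delta_{sa}(M,\bar M)=\min\{d_{sa}(M\|\bar M),d_{sa}(\bar M\|M)\}$ bounds the difference of optimal Q-values at $(s,a)$. They use this bound to speed up the solution of each task in turn.

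With one episode per task, the agent faces a latent MDP. General latent MDPs require a number of episodes exponential in the number of components (Kwon et al. 2021), but that result involves no similarity between tasks. Malik, Li and Ravikumar (2021) prove hardness for similar tasks, using exponentially large state spaces and a regime where the simulation lemma is uninformative. Corruption-robust RL (Lykouris et al. 2021; Wei, Dann and Zimmert 2022) charges each episode for its largest model change over all state-action pairs. In our setting, that change can be of order one in every episode.

Trade-offs between sample size and error amplification are known under misspecified function approximation (Lattimore, Szepesvári and Weisz 2020; Du, Yang and Wang 2024). Ours arises in tabular MDPs. To our knowledge, no amplification factor was previously known for $\Delta$.

The closest work technically is that of Tian et al. (2021) on Markov games with an unobserved opponent. They learn the minimax value of such a game, at a rate since improved by Liu et al. (2026). Our Proposition 3 extends that kind of guarantee from actions to options (Sutton, Precup and Singh 1999). The new step in our upper bound is Proposition 2, which shows that suitable options bring the minimax value close to the optimal value. Tian et al. also hide a combination lock with a one-time pad, a device that we reuse in Proposition 5.

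## 3 Overlap of Similar Tasks

We begin by formalizing the assumption and the goal.

**Definition 1.** A finitely supported distribution $\mathcal D$ over tasks has *radius* $\beta$ if there is a task $M_0$, its *center*, such that $\Delta_{s_0a}(M_0,M)\le\beta$ for every action $a$ and every $M$ in the support.

The center is unknown and need not belong to the support. None of our bounds depends on the size of the support.

**Definition 2.** A *$(K,n)$-learner* plays $n$ episodes in each of $K$ tasks drawn independently from $\mathcal D$, and is told when the task changes. It then outputs a possibly randomized, history-dependent policy $\sigma$, whose *loss* is

$$\mathrm{loss}(\sigma)=\mathbb E_{M\sim\mathcal D}\big[V^*_M(s_0)-V^\sigma_M(s_0)\big].$$

The next result strengthens Lipschitz continuity: the part of the model that two tasks share already carries almost all of their value. Arguing through the overlap of transition probabilities follows Lobel and Parr (2024). Proofs are deferred to the Appendix throughout.

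**Proposition 1 (Overlap).** *Given tasks $M,\bar M$ and $\pi\in\Pi$, let $W$ solve*

$$W(s)=\min\{R^a_s,\bar R^a_s\}+\gamma\sum_{s'}\min\{T^a_{ss'},\bar T^a_{ss'}\}\,W(s'),\qquad a=\pi(s).$$

*Then both $V^\pi_M(s)-W(s)$ and $V^\pi_{\bar M}(s)-W(s)$ lie in $[0,\Delta_{s\pi(s)}(M,\bar M)]$.*

Under radius $\beta$, the value at $s_0$ of any $\pi\in\Pi$ therefore changes by at most $\beta$ between the center and a sampled task. In particular,

$$V^*_M(s_0)\le V^*_{M_0}(s_0)+\beta,\tag{2}$$

and an optimal policy $\pi_0\in\Pi$ of the center has loss at most $2\beta$.

## 4 Transfer From One Episode per Task

Data collected at a state come mostly from the tasks that reach this state often, and these tasks may be atypical. We treat this selection as adversarial. Section 4.1 gives a value that can be secured despite it, and Section 4.2 shows how to learn that value.

We use the standard reformulation of discounting as termination. After each action, the agent stops with probability $1-\gamma$. On stopping, it moves to a goal $\mathsf g$ with probability equal to the last reward, and to a failure state $\mathsf f$ otherwise. Then $V^\sigma_M(s_0)/H$ is the probability of reaching $\mathsf g$.

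### 4.1 A Value That Survives Changes of Task

**Definition 3.** An *option of width $\ell$* is a policy in $\Pi$ together with a stopping rule that sees only the states visited since launch. It takes at least one step and acts in at most $\ell$ distinct states. It may abort, which counts as ending at $\mathsf f$. One run of an option is a *segment*.

For $U:\mathcal S\to[0,1]$, set $U(\mathsf g)=1$ and $U(\mathsf f)=0$. Let $p^o_MU(u)$ be the expectation of $U$ at the end of option $o$, launched at $u$ in task $M$. Given a finite set $\mathcal O$ of options, define $U^*$ by

$$U^*(u)=\min_\nu\,\max_{o\in\mathcal O}\;\mathbb E_{M\sim\nu}\big[p^o_MU^*(u)\big],\tag{3}$$

where $\nu$ ranges over distributions on the support of $\mathcal D$. The right-hand side is a $\gamma$-contraction, so $U^*$ is well defined.

In Equation 3, an adversary redraws the task at the start of each segment. We want it to learn little from the starting state about where the segment will go. Stopping every $m$ steps does not achieve this, because a trajectory may linger in each state. We instead adapt the winnowing rule for text fingerprints (Schleimer, Wilkerson and Aiken 2003).

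**Definition 4.** Fix $1\le m\le S$, a set $G\subseteq\mathcal S$, and a ranking of $\mathcal S$ together with $m$ dummy symbols. Read the states of $G$ as they are visited. The *window* is the list of the $m$ most recent distinct symbols, and its *leader* is the one of lowest rank. A visit is a *break* if the state just read is now the leader, or if it pushed the former leader out of the window.

An option in $\mathcal O_m$ is specified by a policy in $\Pi$, a set $G$, a ranking and an initial window. It reads the states reached after launch and follows its policy until the first break. It aborts rather than act in a $(2m+1)$-th distinct state.

These options have width $2m$, and $\ln|\mathcal O_m|=O(S\ln(SA))$.

**Proposition 2 (Secured value).** *Let $\mathcal D$ have radius $\beta$ and center $M_0$. For $\mathcal O=\mathcal O_m$,*

$$HU^*(s_0)\ge V^*_{M_0}(s_0)-(1+6S/m)\,\beta.$$

*If $\mathcal O$ consists of the $A$ single actions, then $HU^*(s_0)\ge V^*_{M_0}(s_0)-S\beta$.*

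### 4.2 Optimistic Segments Algorithm

The algorithm keeps an upper bound $U$ on $U^*$ and a distribution $q_u$ over options at each state $u$. Its policy $\sigma$ draws a fresh option from $q_u$ whenever a segment starts at $u$, and acts arbitrarily after an abort. Let $u_0=s_0,u_1,\dots$ be the endpoints of successive segments, frozen at $\mathsf g$ or $\mathsf f$. Define the Bellman errors

$$b_{t,u}(o)=\mathbb E_{M\sim\mathcal D}\Big[\Pr\nolimits^\sigma_M(u_t=u)\,\big(U(u)-p^o_MU(u)\big)\Big].\tag{4}$$

For an accuracy $0<\epsilon\le H$, set

$$\zeta=\frac{\epsilon}{6H},\qquad L=\lceil H\ln(1/\zeta)\rceil,\qquad \eta=\frac{\zeta}{LS},\qquad B=\Big\lceil\frac{2\ln|\mathcal O|}{\eta^2}\Big\rceil.$$

> **Algorithm 1: Optimistic Segments**
>
> Initialize $U\equiv1$ and every $q_u$ to the uniform distribution. Repeat for at most $J=\lceil SB(1+1/\eta)\rceil+1$ rounds, then return $\sigma$:
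>
> 1. From fresh tasks, compute estimates $\hat b_{t,u}(o)\in[-1,1]$ of Equation 4 to accuracy $\eta$, for all $t<L$, $u$ and $o$ (Appendix C).
> 2. If $\sum_oq_u(o)\hat b_{t,u}(o)\le3\eta$ for all $(t,u)$, return $\sigma$.
> 3. Otherwise, pick a violating pair $(t,u)$ and update $q_u(o)\propto q_u(o)\,e^{-\eta\hat b_{t,u}(o)}$.
> 4. If $q_u$ has had $B$ updates since its last reset, set $U(u)\leftarrow\max\{0,U(u)-\eta\}$ and reset $q_u$ to uniform.

**Proposition 3 (Learning the secured value).** *Let $\mathcal D$ be arbitrary and let the options have width $\ell$. Algorithm 1 uses one episode in each of $A^\ell\,\mathrm{poly}(S,H,H/\epsilon,\ln|\mathcal O|)$ tasks. In expectation, its output satisfies $\mathbb E_{M\sim\mathcal D}V^\sigma_M(s_0)\ge HU^*(s_0)-\epsilon$.*

Propositions 2 and 3, together with Equation 2, give the upper bound. The learner does not need to know $\beta$.

**Proposition 4 (Sample complexity).** *For every $1\le m\le S$, there is a $(K,1)$-learner with $K=A^{2m}\,\mathrm{poly}(S,\ln A,H,H/\epsilon)$ whose expected loss on every distribution of radius $\beta$ is at most*

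$$(2+6S/m)\,\beta+\epsilon.$$

*With single actions as options, Algorithm 1 runs in polynomial time and has expected loss at most $(S+1)\beta+\epsilon$.*

## 5 Limits of Transfer

### 5.1 A Matching Lower Bound

The hard instances contain many copies of one combination lock, each worth $\beta$. Every task disables one copy and sends extra traffic into it. Since that copy is worthless in the task, the extra traffic does not move the task away from the center. We design the disabled copies to cancel exactly the information leaked by the working ones.

**Proposition 5 (Lower bound).** *Let $m\ge2$, $H\ge2(m+1)$ and $0<\beta\le H/S$. For every $(K,1)$-learner with $K\le A^m/4$, there is a distribution of radius $\beta$ on which its expected loss is at least*

$$\Big(\frac S{4m}-2\Big)\beta.$$

For instance, take $A=H=S$ and $\beta=1$. Some policy is then within $2$ of optimal in every task, yet any learner using polynomially many tasks loses a constant fraction of the whole value range $H$. Combining the two bounds gives our main result.

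**Proposition 6 (Price of short tasks).** *There is an absolute constant $C$ such that, for $H\ge S\ge3$, $0<\beta\le H/S$ and $K\ge(AH^2/\beta)^C$,*

$$\inf_{(K,1)\text{-learners}}\ \ \sup_{\mathcal D\text{ of radius }\beta}\mathbb E\,\mathrm{loss}=\Theta\Big(\Big(1+\frac S{\log_AK}\Big)\beta\Big),$$

*with absolute implied constants.*

**Radius and diameter.** Although $\Delta$ was introduced as a pseudometric, it violates the triangle inequality. Our instances contain two tasks within $\beta$ of the center and at distance $\Omega(S\beta)$ from each other (Appendix D). A bound on all pairwise distances is thus a stronger assumption than Definition 1. Our upper bounds hold under it, but our lower bounds do not cover it. Nor do they cover the prior $D_{\max}$ of Lecarpentier et al., which is both pairwise and uniform over state-action pairs.

### 5.2 Lengthening the Tasks

With several episodes per task, a learner can compare trajectories within a task and try to recognize atypical tasks. A second construction shows that this does not remove the factor $S$.

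**Proposition 7 (Tasks shorter than $1/\beta$).** *For every integer $c\ge1$, there is $S_c$ with the following property. Let $A\ge S\ge S_c$, $\gamma\ge1/2$ and $n\le H/(S^5\beta)$. For every $(S^c,n)$-learner, there is a distribution of radius $\beta$ on which its expected loss is at least*

$$\frac{S\beta}{2c(c+3)}.$$

The exponent $5$ does not depend on $c$. The result therefore applies to every learner that uses polynomially many tasks, by taking $A$, $H$ and $1/\beta$ polynomial in $S$. The scale $1/\beta$ cannot be improved.

**Proposition 8 (Tasks longer than $1/\beta$).** *For $0<\epsilon\le H$, there is a $(K,n)$-learner with*

$$K=O(SH^2\ln A/\epsilon^2),\qquad n=\tilde O(S^4AH^7/\epsilon),$$

*whose expected loss is at most $2\beta+\epsilon$ on every distribution of radius $\beta$.*

Taking $\epsilon=\beta$ gives loss $3\beta$. The required task length is proportional to $1/\beta$, whereas solving a single task to accuracy $\beta$ takes order $1/\beta^2$ episodes in general.

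## 6 Conclusion

Lipschitz continuity certifies that a good shared policy exists, and we have determined the cost of finding it from short tasks. With one episode per task, loss $\kappa\beta$ costs $A^{\Theta(S/\kappa)}$ tasks, up to polynomial factors, for $\kappa$ between a large constant and a small constant fraction of $S$. The obstruction disappears at task length about $1/\beta$. Two questions remain open: the best factor when all pairwise distances are bounded, and the exact polynomial factors in the critical task length. Our results concern sample size, and only the learner with factor $S+1$ is shown to run in polynomial time.

# Appendix

## A Proof of Proposition 1

Write $V=V^\pi_M$ and $\bar V=V^\pi_{\bar M}$. By monotonicity, $W\le V$ and $W\le\bar V$. Let $\rho=V+\bar V-2W$. Then $\rho$ bounds both differences in the statement, and $V\le\bar V+\rho$. Dropping the indices $s$ and $a=\pi(s)$,

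$$\begin{aligned}
\rho(s)&=|R-\bar R|+\gamma\sum_{s'}\Big[(T-\bar T)^+V+(\bar T-T)^+\bar V+\min\{T,\bar T\}\rho\Big](s')\\
&\le|R-\bar R|+\gamma\sum_{s'}\Big[|T-\bar T|\,\bar V+T\rho\Big](s')\\
&\le D_{sa}(M\|\bar M)+\gamma\sum_{s'}T^a_{ss'}\rho(s').
\end{aligned}$$

By Equation 1, the function $s\mapsto d_{s\pi(s)}(M\|\bar M)$ satisfies the reverse inequality. Since $\gamma<1$, it dominates $\rho$. As $\rho$ is symmetric in the two tasks, $\rho(s)\le\Delta_{s\pi(s)}(M,\bar M)$. ∎

## B Proof of Proposition 2

We work in the termination form, under the optimal policy $\pi_0$ of $M_0$. Let $v=V^*_{M_0}/H$ and $\bar\beta=\beta/H$. Write $P_M(e)$ for the probability of a transition $e$ in task $M$, and $P_0$ for $P_{M_0}$. A *path* $\tau$ is a trajectory from $s_0$ to $\mathsf g$ with $P_0(\tau)>0$. For a piece $I$ of a path, define

$$\phi_M(I)=1-\prod_{e\in I}\min\{1,P_M(e)/P_0(e)\}.$$

Suppose we mark each traversed transition $e$ independently with probability $\phi_M(e)$. Then $\phi_M(I)$ is the probability that $I$ contains a mark, so $\phi_M$ is monotone and subadditive. Expanding $W(s_0)$ over paths in Proposition 1 gives, for every $M$ in the support,

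$$\sum_\tau P_0(\tau)\phi_M(\tau)\le\bar\beta.\tag{5}$$

Let $h(s)$ be the probability that $\pi_0$ visits $s$ in $M_0$. Call $s$ *heavy* if $h(s)v(s)>2\bar\beta$, and *light* otherwise. If $s_0$ is light, the first claim of the proposition is trivial, because $m\le S$. For that claim we therefore assume $s_0$ is heavy. Cutting a path at every visit to a heavy state splits it into *moves*.

**Lemma 1.** *For every $M$ in the support, $\sum_\tau P_0(\tau)\sum_{\text{moves }I\text{ of }\tau}\phi_M(I)\le2\bar\beta$.*

*Proof.* Let $f(s)$ be the probability, starting from $s$ in $M_0$, of reaching $\mathsf g$ with at least one mark. The Markov property at the first visit to $s$ and Equation 5 give $h(s)f(s)\le\bar\beta$. Hence $f\le v/2$ at heavy states. This also holds at $\mathsf g$ and $\mathsf f$, with $f=0$ there, $v(\mathsf g)=1$ and $v(\mathsf f)=0$.

Let $a_k$ be the probability of reaching $\mathsf g$ with at least $k$ marked moves. Let $Y$ be the endpoint of the $k$-th marked move, or $\mathsf f$ if there is none. This endpoint is reached at a stopping time, so $a_k=\mathbb E\,v(Y)$ and $a_{k+1}=\mathbb E\,f(Y)\le a_k/2$. Since $a_1\le\bar\beta$, the quantity in the lemma equals $\sum_ka_k\le2\bar\beta$. ∎

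**Lemma 2.** *Fix a sequence of states $y_0,y_1,\dots$, preceded by the $m$ dummy symbols. Start a block at time $0$ and at each break $t\ge1$.*

*(a) Each block contains at most $m$ distinct states.*

*(b) Fix a time $t'$ and a state $s$. Under a uniformly random ranking, the probability that the block containing $t'$ starts at a time $t\ge1$ with $y_t=s$ is at most $2/m$.*

*Proof.* Let $W_i$ be the window after reading $y_i$, viewed as a set, and let $\mu_i$ be its leader. The windows do not depend on the ranking.

If $i$ is not a break, then $\mu_{i-1}\in W_i$ and $\mu_i\ne y_i$. The latter gives $\mu_i\in W_{i-1}$, so $\mu_i=\mu_{i-1}$. Thus, for every time $i$ in a block starting at $t$, the leader is $\mu_t$ and it was last read no later than $t$. As it is still in the window, so is every symbol read at least as recently:

$$y_t,\dots,y_i\in W_i.\tag{6}$$

This proves (a).

For (b), consider the two kinds of break at $t$. If $y_t=\mu_t$, then $s=\mu_{t'}$, which has probability at most $1/m$.

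Otherwise, $s$ entered the window at time $t$ and pushed out $\mu_{t-1}$. By Equation 6, it stays in the window until $t'$. So $t$ is the last time up to $t'$ at which $s$ entered the window. This time, and the symbol pushed out at this time, are determined by the sequence alone. That symbol is the leader of $W_{t-1}$ with probability $1/m$. ∎

*Proof of Proposition 2.* Let $\nu_u$ attain the minimum in Equation 3. Consider the process in which each segment launched at $u$ runs in a fresh task drawn from $\nu_u$. For any history-dependent choice of options, $U^*(u_t)$ is a supermartingale. Hence the probability of reaching $\mathsf g$ is at most $U^*(s_0)$, and it suffices to exhibit a good choice of options.

Use the policy $\pi_0$, the set $G$ of heavy states and a uniformly random ranking. Initialize the window by reading the dummy symbols and then $s_0$, and carry it from each segment to the next.

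The paths through a light state have total $P_0$-probability at most $2\bar\beta$. Hence the paths with more than $m$ distinct light states have total probability at most $2S\bar\beta/m$. On any other path $\tau$, no segment aborts, by Lemma 2(a). Let $u(I)$ denote the first state of a segment $I$. Given the ranking, the process follows $\tau$ with probability

$$\prod_{\text{segments }I}\mathbb E_{M\sim\nu_{u(I)}}\prod_{e\in I}P_M(e)\ \ge\ P_0(\tau)\Big(1-\sum_{\text{segments }I}\mathbb E_{M\sim\nu_{u(I)}}\phi_M(I)\Big).$$

Bound the term of the first segment using $\phi_M(I)\le\phi_M(\tau)$, and split the other segments into moves. By Lemma 2(b), the average of the last sum over rankings is at most

$$\mathbb E_{M\sim\nu_{s_0}}\phi_M(\tau)+\frac2m\sum_{s\in\mathcal S}\mathbb E_{M\sim\nu_s}\sum_{\text{moves }I\text{ of }\tau}\phi_M(I).$$

Summing over $\tau$ with Equation 5 and Lemma 1 gives

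$$U^*(s_0)\ge v(s_0)-\frac{2S\bar\beta}m-\bar\beta-\frac{4S\bar\beta}m,$$

which is the first claim.

For single actions, play $\pi_0$. An adversary who picks a task at each step to minimize the probability of reaching $\mathsf g$ faces a finite discounted MDP. It therefore has an optimal stationary choice $s\mapsto M_s$, which is at least as harmful as drawing from $\nu_s$. Under this choice, a path $\tau$ has probability at least

$$P_0(\tau)\prod_s\big(1-\phi_{M_s}(\tau)\big)\ge P_0(\tau)\Big(1-\sum_s\phi_{M_s}(\tau)\Big).$$

Equation 5 gives $U^*(s_0)\ge v(s_0)-S\bar\beta$. ∎

## C Proof of Proposition 3

**Estimation.** We use importance sampling, as in Kearns, Mansour and Ng (1999). Fix $t<L$. In a fresh task, follow $\sigma$ for $t$ segments, then follow a uniformly random $\pi'\in\Pi$ until termination.

Given an option $o$ with policy $\pi$, apply its stopping rule to this last part of the trajectory. Let $y$ be the resulting endpoint and $F$ the set of states acted in before stopping. Record

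$$\mathbf 1\{u_t=u\}\;A^{|F|}\,\mathbf 1\{\pi=\pi'\text{ on }F\}\;\big(U(u)-U(y)\big).$$

A given segment of $o$ is exactly $A^{-|F|}$ times as likely under the random $\pi'$ as under $\pi$. The record therefore has mean $b_{t,u}(o)$. Its absolute value and its second moment are both at most $A^\ell$.

For each round and each $t$, average the records of $O\big(A^\ell\eta^{-2}\ln(JLS|\mathcal O|/\zeta)\big)$ tasks and clip to $[-1,1]$. By Bernstein's inequality and a union bound, all estimates are $\eta$-accurate with probability at least $1-\zeta$. The total number of tasks is as stated. We now work on this event.

**Optimism.** We show by induction that $U\ge U^*$. Consider the $B$ updates at $u$ that precede a decrease of $U(u)$. For losses in $[-1,1]$, exponential weights (Freund and Schapire 1997) have regret at most $\ln|\mathcal O|/\eta+\eta B/2\le\eta B$.

Each of these updates had expected loss above $3\eta$. So every option has average estimated loss at least $2\eta$, and average true loss at least $\eta$.

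Let $\omega(M)\in[0,1]$ be the average of $\Pr^\sigma_M(u_t=u)$ over these updates. During them, $U(u)$ is constant and $U\ge U^*$. Hence, for every $o$,

$$\eta\le\mathbb E_{M\sim\mathcal D}\Big[\omega(M)\big(U(u)-p^o_MU^*(u)\big)\Big].$$

Let $\nu(M)\propto\mathcal D(M)\omega(M)$. The normalizing constant lies in $(0,1]$, so $\max_o\mathbb E_{M\sim\nu}\,p^o_MU^*(u)\le U(u)-\eta$. By Equation 3, $U^*(u)\le U(u)-\eta$, which completes the induction.

**Termination.** Since $U^*\ge0$, each $U(u)$ decreases at most $1/\eta$ times. The algorithm therefore returns in Step 2 within $J$ rounds. At that point, telescoping gives

$$U(s_0)-\mathbb E\,U(u_L)=\sum_{t<L}\sum_u\sum_oq_u(o)\,b_{t,u}(o)\le4\eta LS=4\zeta.$$

Moreover, $\mathbb E\,U(u_L)\le\Pr(u_L=\mathsf g)+\gamma^L$ and $\gamma^L\le\zeta$. So $\sigma$ reaches $\mathsf g$ with probability at least $U^*(s_0)-5\zeta$. The failure event costs at most another $\zeta$, and $6H\zeta=\epsilon$. ∎

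## D Proof of Proposition 5

Both lower bounds use the following layout. There are two absorbing states, $\top$ with reward $1$ and $\bot$ with reward $0$. All other rewards are $0$. From $s_0$, regardless of the action, the agent moves to $\bot$ or enters one of $N$ disjoint *chambers*. It can leave a chamber only for $\top$ or $\bot$. Unused states lead to $\bot$.

For a word $\theta\in\mathcal A^m$, every chamber of the center $M^\theta$ is a lock. It asks for $m$ actions, ejects the agent to $\bot$ at the first one that differs from $\theta$, and otherwise leads to $\top$. Apart from these ejections, the motion depends neither on $\theta$ nor on the actions. Each chamber contributes the same amount $w$ to $V^*_{M^\theta}(s_0)$.

In each task of the distribution $\mathcal D_\theta$, at most $r$ chambers are *dead*: their dynamics and entry probabilities are arbitrary, except that they never lead to $\top$. The other chambers are *live*, with the same dynamics and entry probabilities as in $M^\theta$.

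**Lemma 3.** *Each $\mathcal D_\theta$ has radius $rw$. Suppose that, for uniform $\theta$, the learner's output can be coupled to agree with probability at least $1-\delta$ with a random policy independent of $\theta$. Then, for some $\theta$, its expected loss is at least $w\big(N(1-\delta-A^{-m})-r\big)$.*

*Proof.* Let $M$ be in the support. The function $V^*_M$ vanishes at $\bot$ and on dead chambers. So $D_{sa}(M^\theta\|M)$ is zero unless $s$ is in a dead chamber, where it equals $\gamma H$ times the probability of moving to $\top$ in $M^\theta$. By Equation 1, $d_{s_0a}(M^\theta\|M)$ is the best return that $M^\theta$ offers through these chambers. This is at most $rw$.

Next, $V^*_M(s_0)\ge(N-r)w$. Every trajectory that reaches $\top$ in $M$ has the same probability in $M^\theta$, so $V^\sigma_M(s_0)\le V^\sigma_{M^\theta}(s_0)\le Nw$ for every $\sigma$.

A chamber contributes to $V^\sigma_{M^\theta}(s_0)$ the amount $w$ times the probability that $\sigma$ spells $\theta$ when it passes through that chamber with ejections switched off. These probabilities sum to one over $\theta$. A policy independent of $\theta$ therefore has expected value at most $NwA^{-m}$. The coupling adds at most $Nw\delta$. ∎

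*Proof of Proposition 5.* Let $N=\lfloor(S-3)/(2m)\rfloor$. We may assume $N\ge2$, since otherwise the bound is negative.

**Live chambers.** A chamber has states $(i,b)$ with $1\le i\le m$ and $b\in\{0,1\}$, and is entered at $(1,0)$. In a live chamber, action $\theta_i$ at $(i,b)$ leads to $(i+1,b')$ with a uniform bit $b'$, or to $\top$ if $i=m$. Any other action is an *error* and leads to $\bot$.

A live chamber is entered with probability $x=\beta/(\gamma^{m+1}H)$, so $w=\beta$. Since $\gamma^{m+1}\ge1/2$, we have $x\le2/S$.

**Dead chambers.** A task has one dead chamber, chosen uniformly and entered with probability $(N-1)(m-1)x$. The entry probabilities sum to $(N-1)mx\le1$.

The dead chamber is defined by a uniform index $j\in\{1,\dots,m-1\}$ and uniform bits $k_2,\dots,k_m$, with $k_1=0$. Up to layer $j$, the bit $b\oplus k_i$ records whether an error has occurred. Precisely, action $a$ at $(i,b)$ acts as follows.

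- If $i<j$, it leads to $(i+1,e\oplus k_{i+1})$, where $e=0$ if $b=k_i$ and $a=\theta_i$, and $e=1$ otherwise.
- If $i=j$, it leads to $(j+1,k_{j+1})$ if $b=k_j$ and $a\ne\theta_j$, and to $\bot$ otherwise.
- If $j<i<m$, it leads to $(i+1,k_{i+1})$. If $i=m$, it leads to $\bot$.

The agent thus exits after step $j$, unless its first error is at step $j$, in which case it exits after step $m$.

**Cancellation.** Fix a chamber. An episode enters it while it is live with probability $\alpha=x(N-1)/N$. For each $j$, an episode enters it while it is dead with index $j$ with the same probability $\alpha$.

Fix actions $a_1,\dots,a_t$ and bits $b_2,\dots,b_t$. Given these actions, the probability of entering the chamber, seeing these bits and then moving to $\bot$ is $\alpha2^{-(t-1)}$ times

$$\begin{cases}\mathbf 1\{\text{first error at }t\}+\mathbf 1\{\text{not (first error at }t)\}=1,&t<m,\\[2pt]
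\mathbf 1\{\text{first error at }m\}+\mathbf 1\{\text{first error before }m\}=\mathbf 1\{a_1\dots a_m\ne\theta\},&t=m.\end{cases}$$

In each line, the first term comes from the live chamber and the second from the dead ones. When the word is $\theta$, the missing mass goes to $\top$.

So an episode has a law that does not depend on $\theta$, except that spelling all of $\theta$ leads to $\top$ instead of $\bot$. Run the learner against the version that always leads to $\bot$. It spells at most $K$ words, independently of $\theta$, so we may take $\delta=K/A^m\le1/4$.

We may assume $K\ge1$, so $A^{-m}\le1/4$. Lemma 3 with $r=1$ gives loss at least $(N/2-1)\beta\ge(S/(4m)-2)\beta$. ∎

Finally, let $M$ and $\bar M$ have different dead chambers. The dead chamber of each is live in the other. The transition at $s_0$ alone then gives $\Delta_{s_0a}(M,\bar M)\ge\big((N-1)(m-1)-1\big)\beta$. This is the violation of the triangle inequality mentioned in Section 5.1.

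## E Proof of Proposition 6

For the upper bound, apply Proposition 4 with $\epsilon=\beta$ and $m=\min\{S,\lfloor\frac14\log_AK\rfloor\}$. For large $C$, we have $m\ge1$, and both $A^{2m}$ and the polynomial factor are at most $\sqrt K$.

For the lower bound, let $m=\lceil\log_A(4K)\rceil=\Theta(\log_AK)$. If $S\ge16m$, Proposition 5 applies and gives loss at least $S\beta/(8m)$.

Otherwise, it suffices to force loss $\beta/2$. Take two equally likely tasks. In task $i\in\{1,2\}$, action $i$ at $s_0$ leads to $\top$ with probability $\beta/(\gamma H)$, and everything else leads to $\bot$. Both tasks are within $\beta$ of the task in which $s_0$ always leads to $\bot$. Every policy has loss at least $\beta/2$. ∎

## F Proof of Proposition 7

We match moments, a technique used for latent reward models by Kwon et al. (2022). Set $K=S^c$, $r=c$, $m=c+1$ and $N=\lfloor(S-3)/(m+2)\rfloor$.

A chamber has a gate followed by states $z_1,\dots,z_{m+1}$. From $s_0$, each gate is reached with probability $q$, chosen below. A chamber is described by a number $x\in[0,1]$ and tables $X=(X_1,\dots,X_m)$ with $X_i\in\{0,1\}^{\mathcal A}$:

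- The gate leads to $z_1$ with probability $x$, and to $\bot$ otherwise.
- For $i\le m$, action $a$ at $z_i$ leads to $z_{i+1}$ if $X_i(a)=1$, and to $\bot$ otherwise.
- The state $z_{m+1}$ leads to $\top$ if the chamber is live, and to $\bot$ if it is dead.

Let $e_a$ be the indicator vector of action $a$, and let $X^\theta=(e_{\theta_1},\dots,e_{\theta_m})$. We write $[z]$ for the point mass at $z$.

**Tables.** For $0\le i\le r+1$, let $\mathcal B_i$ be the law of independent Bernoulli coordinates with mean $i/(r+1)$. Let $\mathcal B_i^a$ be the same law with coordinate $a$ set to $1$. With $\lambda=2^{-(r+1)}(r+1)^{-2}$, define

$$\mathcal L_a=\frac1{r+1}\sum_{i=1}^{r+1}\mathcal B_i+\lambda\sum_{i=0}^{r+1}(-1)^i\binom{r+1}i\mathcal B^a_i.$$

For a function of at most $r$ coordinates, the mean under $\mathcal B^a_i$ is a polynomial in $i$ of degree at most $r$. The second sum is an $(r+1)$-th finite difference, so it vanishes on such functions.

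Also, $\mathcal B_i\ge\mathcal B^a_i/(r+1)$ for $i\ge1$, and $\mathcal B^a_0=[e_a]$. Hence $\mathcal L_a$ is a probability distribution with mass at least $\lambda$ at $e_a$, and its marginals on any $r$ coordinates do not depend on $a$. The product $\mathcal L_\theta=\bigotimes_i\mathcal L_{\theta_i}$ has mass at least $\lambda^m$ at $X^\theta$.

**Gates.** Let $p=S^{-2}$ and $x_0=p\lambda^m/(r^22^{r+1})\le1/(2r)$. By Lagrange interpolation, every polynomial $F$ of degree at most $r$ satisfies

$$F(0)=c_0F(x_0)+\sum_{i=1}^rc_iF(i/r),$$

where

$$c_0=\prod_{i=1}^r\frac{i/r}{i/r-x_0}\ge1,\qquad|c_i|=\frac{x_0}{i/r-x_0}\binom ri\le\frac{p\lambda^m}r\quad(i\ge1).$$

Define a law on pairs $(x,X)$ by

$$\mathcal C_\theta=(1-p)\Big(c_0[x_0]+\sum_{i=1}^rc_i[i/r]\Big)\otimes[X^\theta]+\frac pr\sum_{i=1}^r[i/r]\otimes\mathcal L_\theta.$$

It has total mass one, and it is nonnegative by the bound on $|c_i|$. Declare a chamber live if $(x,X)=(x_0,X^\theta)$, which has probability at least $1-p$.

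Consider at most $r$ visits to one chamber, with given actions and outcomes, ignoring the transition out of $z_{m+1}$. Their likelihood $F(x,X)$ has degree at most $r$ in $x$ and depends on at most $r$ coordinates of each table. Moreover, $F(0,X)$ does not depend on $X$. Its mean under $\mathcal C_\theta$ is therefore

$$(1-p)F(0,\cdot)+\frac pr\sum_{i=1}^r\mathbb E_{X\sim\mathcal L_\theta}F(i/r,X),\tag{7}$$

which does not depend on $\theta$.

**Tasks.** Draw the chambers independently from $\mathcal C_\theta$. Let $\mathcal D_\theta$ be this law conditioned on at most $r$ chambers being dead.

Choose $q=\beta/(rx_0\gamma^{m+3}H)$, so that $w=\beta/r$ and the radius is $\beta$. The assumptions on $n$ and $\gamma$ give $nq=O_c(S^{-3})$. Hence $nNq\le1/S$ for large $S$.

**Coupling.** We modify the experiment in three steps.

1. Remove the conditioning. This changes the experiment with probability at most $K(Np)^{r+1}\le1/S$.
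2. After $r$ episodes of a task have reached a gate, send its remaining episodes directly to $\bot$. This matters with probability at most $K(nNq)^{r+1}\le1/S$.
3. Let $z_{m+1}$ always lead to $\bot$. This matters only if the learner spells $\theta$.

In the final experiment, the probability of a transcript is a product of factors due to the learner, factors due to $s_0$, and one term of the form (7) per task and chamber. The transcript is therefore independent of $\theta$. It contains at most $rK$ words, so it contains $\theta$ with probability at most $rK/A^m\le r/S$.

Lemma 3 now applies with $\delta=(r+2)/S$. The loss is at least

$$\frac\beta r\Big(N\Big(1-\frac{r+3}S\Big)-r\Big),$$

which exceeds $S\beta/(2c(c+3))$ for large $S$. ∎

## G Proof of Proposition 8

From each task we extract a nearly unbiased estimate of the values of all policies in $\Pi$. We use a table of pre-sampled outcomes, in the manner of Ng and Jordan (2000).

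Set $\zeta=\epsilon/(16H)$, $L=\lceil H\ln(1/\zeta)\rceil$ and $\delta=\zeta/(SL)$, and use episodes of $L$ steps. Call $(t,s)$ *significant* in a task if some policy is at $s$ at step $t$ with probability at least $\delta$.

We use Theorem 3.3 of Jin et al. (2020) in the following form. In an unknown MDP of horizon $L$, their exploration procedure takes

$$O\big(S^3AL^5\ln^3(SAL/(\zeta\delta))/\delta\big)$$

episodes. With probability at least $1-\zeta$, it returns a mixture of policies that visits $(t,s,a)$ with probability at least $\delta/(2SAL)$, for every significant $(t,s)$ and every $a$.

In each task, run this procedure, then play the mixture for $\lceil(2SAL/\delta)\ln(SAL/\zeta)\rceil$ episodes. The total is $n=\tilde O(S^4AH^7/\epsilon)$. With probability at least $1-2\zeta$, the second phase visits every triple $(t,s,a)$ with $(t,s)$ significant.

For each triple, store the reward and next state observed at its first visit in the second phase. Fill the missing entries arbitrarily. Let $\hat V(\pi)\in[0,H]$ be the discounted $L$-step return of $\pi$ in this deterministic table.

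For the analysis, draw all first-visit outcomes in advance, independently. In this complete table, the trajectory of $\pi$ uses each entry at most once, so it has the true law. Its return equals $\hat V(\pi)$ unless a significant triple was missed or the trajectory meets a pair that is not significant. The latter has probability at most $SL\delta=\zeta$. Hence, for every task $M$ and every $\pi\in\Pi$,

$$\big|\mathbb E[\hat V(\pi)\mid M]-V^\pi_M(s_0)\big|\le H(3\zeta+\gamma^L)\le\epsilon/4.$$

Average $\hat V$ over $K=\lceil8H^2\ln(2A^S)/\epsilon^2\rceil$ tasks, and output a maximizer over $\Pi$. By Hoeffding's maximal inequality, the largest deviation of these averages from their means has expectation at most $H\sqrt{\ln(2A^S)/(2K)}\le\epsilon/4$.

The expected loss of the output therefore exceeds that of $\pi_0$ by at most $\epsilon$. The loss of $\pi_0$ is at most $2\beta$ by Proposition 1. ∎
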